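# Rule Books for Store-Specific Assortments: What Product-by-Product Allocation Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers often allocate scarce products with a rule book: they take one product at a time, rank the stores, and ship to the top of the ranking. We ask what fraction of the optimal network revenue such a procedure can guarantee under multinomial logit demand. Products come in arbitrary order, later products are unknown, and each store finally displays the best subset of what it was assigned. We construct a ranking index, based on square roots of prices, that guarantees $44/133>0.3308$ of the optimum when stores have no capacity limits, and more than $0.3153$ under arbitrary limits. We also prove that no deterministic product-by-product policy guarantees more than $567/1709<0.3318$. Without capacity limits, the best deterministic guarantee is thus located within $0.001$, and it lies strictly below one third. We give corresponding bounds for small products and mixed logit demand, and apply the index to online two-sided matching.

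**Key words:** assortment planning, product allocation, MNL choice model, index rules, online algorithms

## 1. Introduction

A retail chain rarely has enough units of every product to cover all of its stores. Çetin and Martínez-de-Albéniz (2025) model the resulting allocation as an assortment problem for the entire network, in which stores are coupled through product supply. They also describe how a large apparel retailer handles it. Managers follow a rule book, which for each product lists or ranks the stores that should receive it.

The same form recurs throughout their study. Both of their benchmark heuristics send each product to the stores that rank highest on some score. Their optimality condition says that local optima of the continuous relaxation also have this form, with the revenue gradient as the score. That gradient, however, must be evaluated at the final allocation, which a manager working through the collection does not yet know.

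In this paper, we ask how good a rule book can be. We let the score depend on the product at hand and on what the store has already been assigned, but not on later products. We compare the result with the optimal allocation of the whole collection. When margins are equal, revenue is submodular and the classical greedy rule guarantees one half. When margins differ, a cheap and popular product can hide the value of many expensive ones, and that argument fails. Ranking by the gradient then has no constant guarantee, even with two stores.

First, we construct an index that avoids this failure. Second, we show that no deterministic product-by-product policy can have a much better guarantee, however it combines information across stores. Table 1 summarizes the results. All of them allow a store to leave assigned products off display, without which no positive guarantee exists.

**Table 1:** Fraction of the optimal revenue, for deterministic policies and arbitrary product order.

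| Setting | Guaranteed by our rule books | No policy guarantees more than |
|---|---|---|
| MNL, no store capacities | $44/133\approx0.3308$ | $567/1709\approx0.3318$ |
| MNL, arbitrary store capacities | $1/(6-2\sqrt2)\approx0.3153$ | $567/1709$ |
| MNL, no store capacities, weights at most $\eta$ times the outside option | $5/(11+30\eta)$ | $0.483$ |
| Mixed MNL, $\lvert\mathcal C\rvert$ customer types | $0.3153/\lvert\mathcal C\rvert$ | $1/\lvert\mathcal C\rvert$ |

The guarantees do not depend on the number of stores, the number of products, the supplies, or the range of prices. To our knowledge, they are the first constant guarantees for this problem under arbitrary prices and arbitrary order. The best constant that we can extract directly from existing tools is $1/4$, as explained in §2.

We review earlier work in §2 and formulate the problem in §3. Section 4 contains the analytical results, §5 applies them to matching platforms, and §6 concludes. All proofs are in Appendix A.

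## 2. Literature Review

Our question lies between assortment planning and online allocation. We discuss each in turn.

### 2.1. Assortment planning

The single-store multinomial logit (MNL) problem can be solved efficiently, with or without a cardinality limit (Talluri and van Ryzin 2004, Rusmevichientong et al. 2010). For a network of $m$ stores, Çetin and Martínez-de-Albéniz (2025) prove NP-hardness, give a $1/m$ guarantee and parametric rounding bounds, and propose gradient-based algorithms. When all data are available in advance, linear programming methods for welfare maximization (Feige 2009) are the natural tool. We do not claim to improve on those methods.

The best revenue obtainable from a set of products is not submodular. Udwani (2021) shows that it retains a form of submodularity along the order of decreasing prices. In two-sided markets, Ahmadnejadsaein and El Housni (2025) use this property to obtain a greedy $1/2$ guarantee when a common decreasing order exists. They also show that greedy can otherwise earn only a $\Theta(1/n)$ fraction of the optimum with $n$ customers. Their algorithm for general revenues, like that of El Housni and Hennebelle (2026), first solves a linear program over the entire instance. Goyal et al. (2023) let products arrive sequentially at a single store, with known distributions.

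El Housni and Hennebelle (2026) are closest to us in technique. They bound the optimal MNL revenue within a factor of two by a one-dimensional convex program. They do not study our setting, but their bound is submodular in the product set, so running the classical greedy rule on it would guarantee $1/4$. Our index also comes from a one-dimensional program, with different summands and a different analysis. We borrow from them, and from Goyal et al. (2023), the idea of handling a capacity $k$ by adding $1/k$ to each preference weight.

### 2.2. Allocation problems

For submodular valuations, assigning each item greedily guarantees one half of the optimal welfare (Lehmann et al. 2006, Kapralov et al. 2013). Aouad and Saban (2023) obtain this guarantee for online two-sided assortments when the objective is the number of matches. The option to discard assigned items is known as free disposal (Feldman et al. 2009).

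Several of our tools are standard. The accounting in Lemma 1 is the primal-dual argument of online matching (Buchbinder et al. 2007, Devanur and Jain 2012). Guiding a simple algorithm by an auxiliary objective follows the non-oblivious approach (Filmus and Ward 2014). The comparison of minimizers in Lemma 2 is in the style of Topkis (1978). Our hard instances use nested sets of eligible stores, as in Karp et al. (1990).

## 3. Problem Formulation

Let $S$ be a set of $m$ stores and $J=\{1,\dots,n\}$ a set of products. Store $s$ has market potential $\omega_s>0$ and can display $k_s\in\{1,2,\dots\}\cup\{\infty\}$ products. Product $j$ can be sent to $q_j\le m$ stores. In store $s$, it has price $r_{js}\ge0$ and preference weight $v_{js}\ge0$. We normalize the weight of the outside option to one. Displaying a set $T$ earns $\omega_sf_s(T)$, where

$$f_s(T)=\frac{\sum_{j\in T}r_{js}v_{js}}{1+\sum_{j\in T}v_{js}}.$$

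The benchmark is the network problem of Çetin and Martínez-de-Albéniz (2025):

$$R^{OPT}=\max\Big\{\sum_{s\in S}\omega_sf_s(T_s)\ :\ |T_s|\le k_s\ \ \forall s,\quad |\{s:j\in T_s\}|\le q_j\ \ \forall j\Big\}.\tag{1}$$

A **sequential policy** is a deterministic procedure that knows the stores and sees the products in the order $1,\dots,n$. After observing $q_j$ and $(r_{js},v_{js})_{s\in S}$, it irrevocably assigns product $j$ to at most $q_j$ stores. Let $A_s$ be the set assigned to store $s$, which may contain more than $k_s$ products. After the last assignment, each store displays its best feasible subset. The policy thus earns $\sum_s\omega_sF_s(A_s)$, where

$$F_s(A)=\max\{f_s(T):T\subseteq A,\ |T|\le k_s\}.$$

The displayed sets are feasible for (1). A policy **guarantees** a given fraction if it earns at least that fraction of $R^{OPT}$ on every instance.

A **rule book** is a sequential policy of a special kind. Each store computes an index $I_{js}$ from its own parameters, the current product, and its earlier assignments. The product goes to the $q_j$ stores with the largest indices, with ties broken arbitrarily.

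The final choice of display is indispensable. Suppose a single store must display everything it accepts, and is offered a product of price $1$ and weight $N^2$. If it refuses, the sequence ends and it earns nothing. If it accepts, a product of price $N$ and weight $1$ follows. The store then earns less than $2$, while the optimum is at least $N/2$.

## 4. Analytical Results

### 4.1. Ranking by the Gradient

The natural first candidate is the gradient used by Çetin and Martínez-de-Albéniz (2025),

$$W_{js}=\omega_s\frac{v_{js}}{V_s}(r_{js}-\Pi_s),\qquad V_s=1+\sum_{i\in A_s}v_{is},\qquad \Pi_s=f_s(A_s),$$

evaluated at the current assignment. Their Integer Fill Algorithm uses the same score, but always chooses the best remaining product-store pair.

**Proposition 1. (Failure of the gradient).** *For every $N\ge2$, there is an instance with two stores and no capacities on which both the gradient rule book and the Integer Fill Algorithm earn less than $(4/N)R^{OPT}$.*

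The cause is the division by $V_s$. A store crowded by a cheap product reports almost no interest in expensive ones, although it could remove the cheap product later. The same mechanism defeats the greedy rules examined by Udwani (2021) and Ahmadnejadsaein and El Housni (2025).

### 4.2. A Solution Approach Based on Square Roots of Prices

Fix a store and drop its subscript. Write $x_+=\max\{x,0\}$ and $z=1/k$, with $z=0$ if $k=\infty$. Set

$$(\kappa,\varepsilon)=\Big(0,\ \frac1{44}\Big)\ \text{ if }k=\infty,\qquad (\kappa,\varepsilon)=\Big(\frac34,\ 3-2\sqrt2\Big)\ \text{ if }k<\infty.$$

For $t\ge0$ and $a>0$, define

$$b_t(j)=\Big(\sqrt{\big(r_jv_j-\kappa t(v_j+z)\big)_+}-\sqrt{(1-\kappa)t\,v_j}\Big)_+^2,\qquad \Phi_a(A)=\min_{t\ge0}\Big\{at+\sum_{j\in A}b_t(j)\Big\}.\tag{2}$$

The **square-root rule book** uses the index

$$I_j=\omega\big[\Phi_{1+\varepsilon}(A\cup\{j\})-\Phi_{1+\varepsilon}(A)\big],\tag{3}$$

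where $A$ is the set assigned to the store before product $j$. Each term is a convex minimization in one variable. Our statements treat these minima as exact.

Without a capacity limit, (2) reduces to $b_t(j)=v_j(\sqrt{r_j}-\sqrt t)_+^2$. One can read $t$ as a charge for the store's traffic, and $b_t(j)$ as the surplus of product $j$ if it could rent any amount of traffic for its exclusive use. A crowded store therefore still bids for expensive products. At the same time, its bids vanish quadratically near the threshold, so a slow rise in prices does not make it bid heavily again and again.

**Theorem 1. (Performance guarantee).** *Under MNL demand, for arbitrary prices, weights, supplies, and product order, the square-root rule book guarantees $1/(6-2\sqrt2)$. If no store has a capacity limit, it guarantees $44/133$.*

The usual greedy analysis would lose a factor of two for being myopic and another factor of two for replacing revenue by $\Phi$. We avoid multiplying these losses by showing that the total loss at a store is governed by the single quantity $2\Phi_{1+\varepsilon}-\Phi_\varepsilon$. We then prove that this quantity is at most $(3+\varepsilon)F$.

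### 4.3. Limits of Sequential Allocation

A general sequential policy can use the state of the entire network, and the supply of the current product, in any way it likes. The next result shows that this freedom adds very little in the worst case.

**Theorem 2. (Impossibility).** *No sequential policy guarantees more than $567/1709$. This holds even if market potentials are equal, there are no capacity limits, prices are the same in all stores and nondecreasing along the sequence, and all prices and supplies are announced in advance.*

Hence the guarantee of the square-root rule book is within $0.3\%$ of the best possible without capacities, and within $5\%$ with them.

The construction combines two mistakes that no policy can avoid. A popular product may go to a store that had an alternative, and a group of expensive products may be scattered when they should have been displayed together. These mistakes can be made to compound over a sequence of rising price levels, which pushes the guarantee strictly below $1/3$.

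### 4.4. Results for Small Products

In a store with a broad assortment, one product is typically much less attractive than the outside option. A simpler index then gives a better guarantee. Let $\tau_s$ be the unique solution of

$$\frac{\tau_s}{5}=\sum_{i\in A_s}v_{is}\big(\sqrt{r_{is}}-\tau_s\big)_+ ,$$

where $A_s$ is the current assignment. This is the optimal MNL revenue of the store when prices are replaced by their square roots and the outside option has weight $1/5$. Define

$$I_{js}=\omega_sv_{js}\big(\sqrt{r_{js}}-\tau_s\big)_+^2.\tag{4}$$

**Theorem 3. (Parametric guarantee).** *Fix $\eta>0$ and consider instances with no capacity limits and $v_{js}\le\eta$ for all $j,s$. The rule book with index (4) guarantees $5/(11+30\eta)$. No sequential policy guarantees more than $(4-e^{-1/4})/(2+6e^{-1/4})<0.483$.*

As products become small, the guarantee tends to $5/11\approx0.4545$. Even then, no sequential policy recovers the one half that is available under equal margins.

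### 4.5. Results under Mixed MNL Demand

Suppose now that $f_s=\sum_{c\in\mathcal C}\gamma_cf^c_s$, where customer type $c$ has probability $\gamma_c$ and its own weights $v^c_{js}$. Let $I^c_{js}$ be the index (3) computed with those weights.

**Theorem 4. (Customer heterogeneity).** *The rule book with index $\sum_c\gamma_cI^c_{js}$ guarantees $1/\big((6-2\sqrt2)|\mathcal C|\big)$. No sequential policy guarantees more than $1/|\mathcal C|$, even without capacity limits.*

For the guarantee, it suffices that each store display an assortment that is optimal for a single, suitably chosen customer type.

## 5. Application

The index also applies to the two-sided model of Ahmadnejadsaein and El Housni (2025). Stores become suppliers, with $\omega_s=1$, and products become customers. When customer $j$ arrives, the platform learns $(r_{js},v_{js})_s$ and her choice model $\phi_j$. It offers her a menu $B$ of suppliers from a given feasible family. She selects supplier $s$ with probability $\phi_j(s,B)$, using her own independent randomness, and joins $A_s$. At the end, each supplier is shown its best feasible subset of $A_s$ and makes an MNL choice.

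**Corollary 1. (Online two-sided assortments).** *Fix any instance and arrival order. Offer each customer a feasible menu maximizing $\sum_s\phi_j(s,B)I_{js}$, with $I_{js}$ given by (3). The expected revenue is at least $1/(6-2\sqrt2)$ times that of any adaptive policy that knows the whole instance and may choose the order of customers, but cannot foresee their choices. The factor is $44/133$ if suppliers have no capacity limits.*

This result needs neither a common revenue order nor advance knowledge of the customers. Each step is an ordinary assortment problem for one customer, with the indices as prices.

## 6. Conclusion

We have studied how much revenue is put at risk by allocating a collection one product at a time. Under MNL demand with free disposal and no store capacities, the best deterministic guarantee lies between $0.3308$ and $0.3318$. A rule book attains the lower figure, so ranking stores is essentially as good as any other deterministic sequential policy. The choice of score is what matters: the revenue gradient has no constant guarantee, while the square-root index has a nearly optimal one.

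Several questions remain. We have not determined the exact constants, and the gaps are wider with store capacities and with small products. Our impossibility results concern deterministic policies, and randomization may do better. Finally, all our results are worst-case statements, and we have not tested the indices on retail data.

## A. Appendix: Proofs

We repeatedly use the elementary equivalence

$$f(T)\le\ell\iff\sum_{j\in T}v_j(r_j-\ell)\le\ell.\tag{5}$$

### A.1. Proof of Proposition 1

Take unit market potentials and unit supplies. The first product has price $1$, weight $N^3$ in store 1, and weight $0$ in store 2. It is followed by $N$ products of price $N$, each with weight $1/N$ in store 1 and $1/N^2$ in store 2.

Both algorithms begin by assigning the first product to store 1. From then on, every remaining product has gradient below $N^{-3}$ in store 1. In store 2 we always have $V_2\le1+1/N$ and $\Pi_2<1$, so its gradient there is at least $(N-1)/(N(N+1))>N^{-3}$. All remaining products therefore go to store 2, and each store earns less than $1$. Displaying those $N$ products in store 1 instead earns $N/2$. $\square$

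### A.2. Proof of Theorem 1

**Step 1: Reduction to one store.**

**Lemma 1.** *Suppose that a rule book has nonnegative indices and that, for every store $s$ and every $T\subseteq J$ with $|T|\le k_s$, its final assignment satisfies*

$$\omega_sf_s(T)\le\sum_{j\in T}I_{js}-\sum_{j\in A_s}I_{js}+\Gamma\,\omega_sF_s(A_s).\tag{6}$$

*Then it guarantees $1/\Gamma$.*

*Proof.* Sum (6) over the stores, with $T=T_s$ optimal in (1). Product $j$ belongs to at most $q_j$ sets $T_s$, and it was assigned to the $q_j$ stores with the largest indices. Hence its net contribution to the index terms is nonpositive. $\square$

We now fix a store and take $\omega=1$. For $X\in\mathbb R$ and $Y\ge0$, elementary maximization gives

$$\sup_{0\le\theta<1}\Big\{\theta X-\frac{Y\theta}{1-\theta}\Big\}=\big(\sqrt{X_+}-\sqrt Y\big)_+^2.$$

Consequently $b_t(j)=\sup_{0\le\theta<1}h_t(\theta)$, where

$$\begin{aligned}h_t(\theta)&=\theta\big(r_jv_j-\kappa t(v_j+z)\big)-(1-\kappa)tv_j\frac{\theta}{1-\theta}\\&=\theta\big(v_j(r_j-t)-\kappa tz\big)-(1-\kappa)tv_j\frac{\theta^2}{1-\theta}.\end{aligned}\tag{7}$$

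Thus $b_t(j)$ is convex and nonincreasing in $t$, and

$$0\le b_t(j)\le\big(v_j(r_j-t)-\kappa tz\big)_+.\tag{8}$$

It is also continuous, so the minima in (2) are attained. The indices (3) are nonnegative.

Let $|T|\le k$, and suppose $w=\sum_{j\in T}v_j>0$. Taking $\theta=1/(1+w)$ in the first line of (7) gives, for every $j\in T$ and $t\ge0$,

$$\frac{r_jv_j}{1+w}\le b_t(j)+p_jt,\qquad p_j=\kappa\frac{v_j+z}{1+w}+(1-\kappa)\frac{v_j}{w},\qquad\sum_{j\in T}p_j\le1.\tag{9}$$

**Step 2: The indices cover every alternative assortment.**

**Lemma 2.** *Whatever assignment decisions produced the final set $A$, we have $\sum_{j\in A}I_j=\Phi_{1+\varepsilon}(A)$. Moreover, every $T$ with $|T|\le k$ satisfies*

$$f(T)\le\sum_{j\in T}I_j+\Phi_{1+\varepsilon}(A)-\Phi_\varepsilon(A).$$

*Proof.* The first statement is a telescoping sum. For the second, put

$$\psi_A(t)=(1+\varepsilon)t+\sum_{i\in A}b_t(i),\qquad U=\Phi_{1+\varepsilon}(A)-\Phi_\varepsilon(A)\ge0,$$

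and let $t^*$ minimize $\psi_A$.

Fix a product $j$, and let $A'\subseteq A$ be the set assigned before it. Let $t'$ minimize $\psi_{A'}(t)+b_t(j)$, and set $t_j=\max\{t',t^*\}$. We claim that

$$I_j\ge b_{t_j}(j)+D_j,\qquad\text{where }D_j=\psi_A(t_j)-\psi_A(t^*)\ge0.$$

If $t'\le t^*$, then $D_j=0$ and $I_j\ge b_{t'}(j)\ge b_{t^*}(j)$. If $t'>t^*$, then

$$I_j\ge b_{t'}(j)+\psi_{A'}(t')-\psi_{A'}(t^*)\ge b_{t'}(j)+\psi_A(t')-\psi_A(t^*),$$

because $\psi_A-\psi_{A'}$ is nonincreasing. This proves the claim.

Since $\psi_A(t_j)\ge t_j+\Phi_\varepsilon(A)$, we also have $t_j\le D_j+U$. The lemma is trivial if $T$ has total weight zero. Otherwise, (9) yields

$$f(T)\le\sum_{j\in T}\big(b_{t_j}(j)+p_j(D_j+U)\big)\le\sum_{j\in T}I_j+U.\qquad\square$$

**Step 3: Comparison with actual revenue.**

**Lemma 3.** *For every set $A$, $\ 2\Phi_{1+\varepsilon}(A)-\Phi_\varepsilon(A)\le(3+\varepsilon)F(A)$.*

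*Proof.* If $F(A)=0$, then $r_jv_j=0$ for all $j\in A$ and both sides vanish. Otherwise, rescale prices so that $F(A)=1$. We omit the argument $A$, and all sums are over $A$.

Let $g_j=v_j(r_j-1)_+$. If $|A|\ge k$, let $M$ be $k$ times the $k$-th largest $g_j$. Otherwise, let $M=0$. Put $e_j=(g_j-Mz)_+$. Then $M+\sum e_j$ is the sum of the $\min\{k,|A|\}$ largest values $g_j$, so (5) gives

$$0\le M\le1,\qquad\sum e_j\le1-M.$$

Let $t_0=\max\{1,4M/3\}$. Since $\kappa t_0\ge M$, inequality (8) gives $b_{t_0}(j)\le e_j$. Hence

$$\Phi_{1+\varepsilon}\le(1+\varepsilon)t_0+1-M.\tag{10}$$

We also have

$$(2+\varepsilon)t_0+2(1-M)\le3+\varepsilon\qquad\text{whenever }M\ge\tfrac12.\tag{11}$$

This is immediate on $[1/2,3/4]$. On $[3/4,1]$ the left side is affine in $M$, and at $M=1$ the inequality reduces to $\varepsilon\le1$.

Let $t$ attain the minimum defining $\Phi_\varepsilon$. We distinguish three cases.

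*Case 1: $t\le t_0$.* Here $\Phi_{1+\varepsilon}\le\Phi_\varepsilon+t_0$. By (10), the quantity to be bounded is at most $(2+\varepsilon)t_0+1-M$. This is at most $3+\varepsilon$: use $t_0=1$ if $M<1/2$, and (11) otherwise.

*Case 2: $t>t_0$ and $M\ge1/2$.* Combine $\Phi_\varepsilon\ge\varepsilon t_0$ with (10) and (11).

*Case 3: $t>t_0$ and $M<1/2$.* Now $t_0=1$. Put $d=t-1>0$ and $\Lambda=(1+\varepsilon d)/(1-M)$. We show below that every product satisfies

$$2b_1(j)-b_t(j)\le\Lambda e_j.\tag{12}$$

Evaluating the objective of $\Phi_{1+\varepsilon}$ at $1$ then gives

$$2\Phi_{1+\varepsilon}-\Phi_\varepsilon\le2(1+\varepsilon)-\varepsilon(1+d)+\Lambda(1-M)=3+\varepsilon.$$

*Proof of (12) when $k=\infty$.* Here $M=0$. Let $\rho=\sqrt{r_j}$ and $\tau=\sqrt t>1$. The inequality is trivial if $\rho\le1$. Otherwise, it suffices to prove

$$2(\rho-1)^2-(\rho-\tau)_+^2\le\big(1+\varepsilon(\tau^2-1)\big)(\rho^2-1).$$

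The case $\tau>\rho$ follows from the case $\tau=\rho$, so assume $\tau\le\rho$. The inequality becomes

$$2\rho(\tau-2)+3-\tau^2\le\tfrac1{44}(\tau^2-1)(\rho^2-1).$$

If $\tau\le2$, the left side is at most $(\tau-1)(\tau-3)\le0$. If $\tau=2+x$ with $x>0$, we must show that

$$(\tau^2-1)\rho^2-88x\rho+43\tau^2-131\ge0.$$

This quadratic in $\rho$ is nonnegative provided that

$$(\tau^2-1)(43\tau^2-131)-1936x^2=123+680x-1078x^2+344x^3+43x^4\ge0.$$

The AM–GM inequality gives $123+43x^4\ge145x^2$ and $680x+344x^3\ge966x^2$. Since $145+966>1078$, the claim follows.

*Proof of (12) when $k<\infty$.* Here $\kappa=3/4$. It suffices to show that $2h_1(\theta)-b_t(j)\le\Lambda e_j$ for each $\theta\in[0,1)$. Since $\kappa\ge M$, we have $h_1(\theta)\le\theta e_j$, which settles the case $2\theta\le\Lambda$.

Otherwise, set $\theta'=2\theta-\Lambda$. Then $0<\theta'\le2\theta-1-\varepsilon d<1$. The second line of (7) gives

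$$2h_1(\theta)-h_t(\theta')=\Lambda v_j(r_j-1)-\tfrac34z(2\theta-t\theta')-v_jE,$$

where

$$E=\frac14\Big(\frac{2\theta^2}{1-\theta}-\frac{t\theta'^2}{1-\theta'}\Big)-d\theta'.$$

We prove (i) $\frac34(2\theta-t\theta')\ge\Lambda M$ and (ii) $E\ge0$. Together they give

$$2h_1(\theta)-b_t(j)\le2h_1(\theta)-h_t(\theta')\le\Lambda\big(v_j(r_j-1)-Mz\big)\le\Lambda e_j.$$

For (i), use $\theta'\le2-\Lambda$ to obtain $2\theta-t\theta'=\Lambda-d\theta'\ge t\Lambda-2d$. It is therefore enough that

$$(1+\varepsilon d)\big(1+d-\tfrac43M\big)\ge2d(1-M).$$

Both sides are affine in $M$, and the inequality is clear at $M=1/2$. At $M=0$, the left side minus the right side equals $(1-\sqrt\varepsilon\,d)^2$, because $1-\varepsilon=2\sqrt\varepsilon$.

For (ii), note that (i) implies $t\theta'\le2\theta$. Also $\theta'/(1-\theta')\le(2\theta-1)/(2-2\theta)$. The expression in parentheses in $E$ is thus at least $\theta/(1-\theta)$. Moreover,

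$$d\theta'\le d(2\theta-1-\varepsilon d)\le\frac{(2\theta-1)^2}{4\varepsilon}.$$

It remains to check that $(2\theta-1)^2(1-\theta)\le\varepsilon\theta$. This holds because $0<2\theta-1\le\theta$ and $(2\theta-1)(1-\theta)\le1/8<\varepsilon$. $\square$

Lemmas 2 and 3 give (6) with $\Gamma=3+\varepsilon$. This equals $133/44$ for a store without a capacity limit, and $6-2\sqrt2>133/44$ otherwise. Lemma 1 completes the proof of Theorem 1. $\square$

### A.3. Proof of Theorem 2

Fix a sequential policy. We build an instance as the policy runs. Because the policy is deterministic, it behaves identically when given the finished instance. All stores have $\omega_s=1$ and $k_s=\infty$.

We say that a product is *aimed* at a group of stores if it has the stated weight there and weight zero elsewhere. Units sent outside the group have no effect. If the policy sends fewer than $q_j$ units to the group, we count further members as recipients until there are $q_j$. Since $F_s$ is monotone, this can only overstate the policy's revenue.

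**Sweeps.** Let $G$ be a group whose size is divisible by $K+1$. A *$K$-sweep* of $G$ consists of $K$ products with a common price and weight, each with supply $|G|/(K+1)$. Each product is aimed at the members of $G$ that have received no earlier product of the sweep.

At the end, $|G|/(K+1)$ members have received nothing, and we say they are *passed over*. Every other member has received exactly one product. All $K$ products were aimed at every passed-over store, and supply suffices to display all $K$ in all of those stores.

**The instance.** Take integers $K,L\ge1$ and large numbers $H$ and $P>22^L$. There are $m=7^L(K+1)$ stores, all initially active. Round $i=0,\dots,L-1$ has level $\ell_i=22^i$. It starts with $m_i=m(3/7)^i$ active stores, which hold only products priced at most $\ell_i$. It has two steps.

1. Apply a 6-sweep to the active stores, with price $22\ell_i$ and weight $1/21$. Call the passed-over group $X_i$. It has size $m_i/7$.
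2. Apply a 1-sweep to the other active stores, with price $22\ell_i$ and weight $H$. Call the passed-over group $Y_i$. It has size $3m_i/7$. The $3m_i/7$ recipients are the active stores of the next round.

Let $Z$ be the group of $m_L=m(3/7)^L$ stores active after the last round, and give it level $\ell_L=22^L$. Aim at $Z$ one more product, with price $\ell_L$, weight $H$, and supply $m_L$.

Finally, apply a $K$-sweep to each of $X_0,\dots,X_{L-1},Z$. For a group of level $\ell$, use price $P$ and weight $\ell/(P-\ell)$.

Prices are nondecreasing along the sequence. Only the weights depend on the policy.

**Revenue of the policy.** A store in a group of level $\ell$ holds at most one product priced above $\ell$, and that product satisfies $v(r-\ell)=\ell$. By (5), the store earns at most $\ell$. Writing $u_i=m_i\ell_i=m(66/7)^i$, the policy earns at most

$$\frac47\sum_{i<L}u_i+u_L.$$

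**A feasible allocation.** We evaluate the following displays in the limit $H,P\to\infty$.

- Each store in $Y_i$ displays the product of step 2 and earns $22\ell_i$.
- Each store passed over in a final sweep displays all $K$ products of that sweep and earns $K\ell$, where $\ell$ is its level.
- Every other store in $X_i$ displays the six products of step 1 and earns $\frac{6\cdot22/21}{1+6/21}\ell_i=\frac{44}9\ell_i$.
- Every other store in $Z$ displays the additional product aimed at $Z$ and earns $\ell_L$.

All supply constraints hold. As $K\to\infty$, average revenue per store tends to $\frac{53}9\ell_i$ in $X_i$ and to $2\ell_L$ in $Z$. The ratio of the policy's revenue to $R^{OPT}$ is therefore asymptotically at most

$$\frac{\frac47\sum_{i<L}u_i+u_L}{\big(\frac{53}{63}+\frac{66}7\big)\sum_{i<L}u_i+2u_L}.$$

As $L\to\infty$, we have $\sum_{i<L}u_i/u_L\to7/59$. The ratio tends to

$$\frac{63/59}{1709/531}=\frac{567}{1709}.\qquad\square$$

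### A.4. Proof of Theorem 3

**The guarantee.** Fix a store with $\omega=1$, and let $a=1/5$ and $\kappa=0$. Define

$$\chi_A(y)=ay^2+\sum_{j\in A}v_j(\sqrt{r_j}-y)_+^2.$$

The number $\tau(A)$ used in (4) is the stationary point of $\chi_A$. Hence $\Phi_a(A)=\chi_A(\tau(A))$, and $\tau(A)$ is nondecreasing in $A$. Let $\tau$ denote its value for the final set $A$. Then $I_j\ge b_{\tau^2}(j)$ for every product, and (9) gives

$$f(T)\le\sum_{j\in T}I_j+\tau^2.$$

Suppose product $j$ is added to a current set $A'$. Since $\chi_{A'}(y)-ay^2$ is convex, we have $\chi_{A'}(y)\ge\Phi_a(A')+a(y-\tau(A'))^2$. Therefore

$$\Phi_a(A'\cup\{j\})-\Phi_a(A')\ge\min_y\big\{a(y-\tau(A'))^2+v_j(\sqrt{r_j}-y)_+^2\big\}=\frac{I_j}{1+5v_j}.$$

Summing over the assigned products gives $\sum_{j\in A}I_j\le(1+5\eta)\Phi_a(A)$. To obtain (6) with $\Gamma=11/5+6\eta$, it now suffices to show that

$$\Phi_a(A)\le\tfrac65F(A),\qquad\Phi_a(A)+\tau^2\le\tfrac{11}5F(A).$$

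As before, we may assume $F(A)=1$, so that $\sum_{j\in A}v_j(r_j-1)_+\le1$. Then $\Phi_a(A)\le\chi_A(1)\le6/5$. This proves the first inequality, and also the second when $\tau\le1$.

Suppose that $d=\tau^2-1>0$. Summing over the products of $A$ with $\sqrt{r_j}>\tau$, put $w=\sum v_j$ and $Q=\sum v_j(\sqrt{r_j}-\tau)^2$. We have $\sum v_j(\sqrt{r_j}-\tau)=a\tau$, so $Q>0$, and Cauchy–Schwarz gives $w\ge a^2\tau^2/Q$. Also,

$$1\ge\sum v_j(r_j-1)=Q+2a\tau^2+wd.$$

Combining the two inequalities,

$$Q+\frac{d(1+d)}{25Q}\le\frac{3-2d}5.\tag{13}$$

Applying AM–GM to the left side gives $d\le9/16$.

Now $\Phi_a(A)+\tau^2=\frac65(1+d)+Q$. If this exceeded $11/5$, we would have $Q>1-\frac65d\ge13/40$. Together with $Q\le(3-2d)/5$, this would force $d>1/2$, and hence $Q<2/5$. The left side of (13) would then exceed $13/40+3/40=2/5$, while the right side would be below $2/5$. This contradiction proves the guarantee.

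**The impossibility.** Let $K=4L\ge1/\eta$ and $p=K/(K+1)$. Start with $m=(K+1)^{L+1}$ active stores of unit market potential.

In round $i=0,\dots,L-1$, apply a $K$-sweep to the active stores, with price $1$ and weight $1/K$. The passed-over stores become inactive. They form a fraction $p^i(1-p)$ of the network. Each earns at most $i/K$ under the policy, and can earn $1/2$ by displaying the whole sweep.

Next, aim $n'$ products of price $1$ and weight $1/K$ at the remaining $mp^L$ stores, each with supply $mp^L$. Then apply a $K$-sweep to these stores, with price $P\ge K+1$ and weight $1/(P-1)$. By (5), each of them earns at most $1$ under the policy.

In the comparison allocation, the stores passed over in this last sweep display all of it, and the others display the $n'$ products. Their average revenue tends to $2p$ as $n',P\to\infty$.

Now let $L\to\infty$. Per store, the policy earns asymptotically at most

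$$\int_0^{1/4}xe^{-x}\,dx+e^{-1/4}=1-\tfrac14e^{-1/4}.$$

The comparison allocation earns $\frac12(1-e^{-1/4})+2e^{-1/4}$. The ratio of these two quantities is the stated bound. $\square$

### A.5. Proof of Theorem 4

**The guarantee.** Lemmas 2 and 3 hold for arbitrary assignment decisions, so they apply to each customer type with the same set $A_s$. Multiply the resulting inequalities by $\gamma_c$ and add them. This gives (6), with last term

$$(6-2\sqrt2)\,\omega_s\sum_c\gamma_cF^c_s(A_s),$$

where $F^c_s$ is the optimal revenue for type $c$ alone. Displaying the optimal subset for the type with the largest $\gamma_cF_s^c(A_s)$ earns at least a $1/|\mathcal C|$ fraction of $\omega_s\sum_c\gamma_cF^c_s(A_s)$. Summing over stores as in Lemma 1 proves the claim.

**The impossibility.** Number the types $1,\dots,C$, where $C=|\mathcal C|$. For large $H$, choose the market potentials and type probabilities so that $\omega_s\gamma_c=H^{-2c}$. A product of class $c$ has price $H^{2c+1}$. In the stores at which it is aimed, it has weight $0$ for types below $c$, weight $1/H$ for type $c$, and weight $H$ for types above $c$.

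Take $m=(K+1)^C$ stores. For $c=1,\dots,C$, apply a $K$-sweep of class $c$ to the stores not passed over earlier. Each store receives at most one product per class.

Consider any nonempty display, and let $c_0$ be its lowest class. Types below $c_0$ contribute nothing, and type $c_0$ contributes at most $1$. For a type $c>c_0$, products of lower classes contribute at most $H^{-2c}H^{2c-1}=1/H$ in total. The product of class $c$ is chosen with probability at most $H^{-2}$, so it also contributes at most $1/H$. The policy thus earns at most $1+2C/H$ per store.

The stores passed over in sweep $c$ form a fraction $p^{c-1}/(K+1)$ of the network, where $p=K/(K+1)$. These groups are disjoint. Each such store can earn at least $K/(1+K/H)$ by displaying its sweep. Letting $H\to\infty$ and then $K\to\infty$, this allocation earns $C$ per store in the limit. $\square$

### A.6. Proof of Corollary 1

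Run the benchmark policy on the same instance with independent randomness. Let $B_j^*$ be the menu it offers customer $j$, and let $T_s$ be the set it finally shows supplier $s$. Then $\Pr(j\in T_s)\le\mathbb E\,\phi_j(s,B_j^*)$. The benchmark's run is independent of our indices, so

$$\mathbb E\sum_sI_{js}\mathbf 1\{j\in T_s\}\le\mathbb E\max_B\sum_s\phi_j(s,B)I_{js}=\mathbb E\sum_sI_{js}\mathbf 1\{j\in A_s\}.$$

The equality holds because our menu attains the maximum and the indices are fixed before the customer chooses.

By Lemmas 2 and 3, inequality (6) holds on every sample path, with the constants of Theorem 1. Sum it over the suppliers and take expectations. The index terms have nonpositive total expectation, and the result follows. $\square$
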